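# Heading alignment in cooperative path following: sharp bounds from the mean-square curvature of the path

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether nonholonomic vehicles that follow parallel paths through an offset point end up pointing the same way. We consider the 3D kinematic vehicles of Alessandretti and Aguiar once their path-following errors are zero, and denote by $\lambda$ the reciprocal of the longitudinal offset. On a path of length $S$ and mean-square curvature $K_S$, the values of $\lambda^2$ for which headings contract at no more than a fraction $\rho<1$ of the straight-line rate have measure at most $K_S/(1-\rho)$, whatever the peak curvature. The infimal mean-square curvature needed to prevent alignment uniformly on a compact set of values of $\lambda$ is a half-plane capacity of that set. On infinite paths the threshold involves an iterated logarithm. If $\Gamma=\limsup K_S\log\log S$ is finite, then for almost every offset shorter than $2/\sqrt\Gamma$ all initial headings but one converge to each other exponentially. For each $\Gamma>0$ there is a path on which every longer offset fails. For closed paths, we also treat controllers with bounded inputs whose errors vanish only asymptotically.

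## I. Introduction

Fleets used for surveying or searching are often required to travel side by side along copies of one route. For nonholonomic vehicles, a common design controls a point at a fixed offset from the center of rotation, because the velocity of that point can be assigned freely [2]. Alessandretti and Aguiar [1] use this output in their model predictive control (MPC) framework for cooperative path following (CPF), with the aim of keeping 3D vehicles parallel.

Their guarantees concern the offset points and the path parameters. The headings are internal states, and are only required to stay bounded. If the headings do not agree, the vehicles swing around their offset points and their centers never reach the formation, although every regulated error is zero. We ask for which offsets this can happen.

The heading obeys the bicycle equation, whose flow consists of Möbius maps [4]–[6]. Mutual convergence of its solutions is also the basis of formation control by virtual trailers [3]. For closed planar paths, convergence is known when the offset is smaller than every radius of curvature [7]. It is also known when the path is convex and encloses more area than a disc whose radius is the offset [5]. The first condition is spoiled by one tight turn, and the second by one inflection.

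In this paper, the peak curvature is replaced by the mean-square curvature, and the path need not be planar, convex or closed. An individual offset may then fail, so we bound the *set* of failing offsets. We obtain a capacity inequality that holds at every finite length, show that it is optimal for every compact set, and determine the decay of the mean-square curvature that makes almost every offset succeed.

The tools come from spectral theory.

- The subharmonicity argument follows Craig and Simon [8]. Bounds of a similar kind are known for self-adjoint operators [9], [10], and exceptional sets for lower growth rates are studied in [13].
- The behavior for short offsets is related to the hyperbolic development used in [12].
- The link between bicycles, the focusing Zakharov–Shabat system and Darboux transformations is developed in [6].
- The closest result is due to Bertola and Tovbis [11]. They identify the mean intensity of a finite-gap potential with the Dirichlet energy of its spectrum, and minimize this energy over spectra.

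Appendix B rederives the part of that identity which we need. To our knowledge, the finite-length bounds for arbitrary paths, the resulting optimality among all paths, and the iterated-logarithm threshold are new.

Section II derives the heading dynamics and states the problem. Section III gives the main results, Section IV applies them to closed paths, and Section V concludes. The proofs are collected in the Appendices.

**Notation and definitions.** Norms are Euclidean or induced, $|E|$ is Lebesgue measure, and $\mathbb H=\{z:\operatorname{Re}z>0\}$. A dot denotes differentiation in time, and a prime differentiation in arc length. We set
$$Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad Y=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad J=ZY,\quad \sigma(a)=\begin{pmatrix}a_1&a_2-ia_3\\a_2+ia_3&-a_1\end{pmatrix}$$
for $a\in\mathbb R^3$. A $2\times2$ matrix $\Phi$ of determinant one satisfies $\|\Phi^{-1}\|=\|\Phi\|\ge1$ and $\Phi^\top J\Phi=J$.

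## II. Motivating Example and Problem Statement

### A. Cooperative path-following example

Each vehicle of [1] has a position $p\in\mathbb R^3$ and an attitude $R\in SO(3)$, with
$$\dot p=v_1R\mathbf e_1,\qquad \dot R=R\,\Omega(\omega),\qquad \omega=(0,\omega_2,\omega_3),$$
where $\Omega(\omega)a=\omega\times a$. The speed $v_1$ may have either sign. The controlled point is $c=p+R\epsilon$, with $\epsilon_1\ne0$. The output is $y=R^\top(c-c_d(\gamma))$, where $c_d$ is the desired path and $\gamma$ its parameter.

The last two components of $R^\top\dot c$ are $\epsilon_1\omega_3$ and $-\epsilon_1\omega_2$. Hence the *heading* $r=\operatorname{sgn}(\epsilon_1)R\mathbf e_1$ satisfies
$$\dot r=\lambda\big(\dot c-(\dot c\cdot r)r\big),\qquad \lambda:=1/|\epsilon_1|. \tag{1}$$

Throughout, a *path* is a unit-speed curve $c_d:[0,\infty)\to\mathbb R^3$ whose tangent $T$ is locally absolutely continuous, with locally square-integrable curvature $\kappa=\|T'\|$. Its *mean-square curvature* is
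$$K_S:=\frac1S\int_0^S\kappa^2\,ds.$$

The auxiliary law of [1] brings $y$ to zero in finite time. From then on, the heading is the value at $s=\gamma(t)$ of a solution of
$$r'=\lambda\big(T-(T\cdot r)r\big),\qquad \|r\|=1. \tag{2}$$

Suppose that the vehicles have a common offset $\epsilon=(\epsilon_1,0,0)$ and follow translates $c_d+b^{[i]}$ exactly, with $\gamma^{[i]}\to\infty$ and $\gamma^{[i]}-\gamma^{[j]}\to0$. Then
$$p^{[i]}-p^{[j]}=b^{[i]}-b^{[j]}-|\epsilon_1|\,(r^{[i]}-r^{[j]})+o(1).$$
The solutions of (2) are $\lambda$-Lipschitz. The centers therefore reach the formation exactly when the corresponding solutions of (2) converge to each other.

### B. Problem definition

We use the linear form of (2) from [6]. For $z\in\mathbb C$, define
$$M'=\tfrac z2\sigma(T)M,\quad M(0,z)=I,\qquad d_S(z):=2\log\|M(S,z)\|. \tag{3}$$
For $\psi\in\mathbb C^2\setminus\{0\}$, define a unit vector $r$ by $a\cdot r=\psi^*\sigma(a)\psi/\|\psi\|^2$ for all $a\in\mathbb R^3$. Along $\psi(s)=M(s,z)\psi(0)$,
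$$(\log\|\psi\|^2)'=(\operatorname{Re}z)\,T\cdot r. \tag{4}$$
For $z=\lambda>0$, the identity $\sigma(a)\sigma(b)+\sigma(b)\sigma(a)=2(a\cdot b)I$ shows that $r$ solves (2). Consequently,
$$d_S(\lambda)=\lambda\max_{r(0)}\int_0^ST\cdot r\,ds. \tag{5}$$

Thus $d_S(\lambda)$ is $\lambda$-Lipschitz in $S$ and lies in $[0,\lambda S]$. The upper value is attained on a straight line. The following standard facts show that $d_S$ measures alignment.

**Proposition 1.** *Fix $\lambda>0$. There are unit vectors $r_S$ such that any two solutions of (2) satisfy*
$$e^{-d_S(\lambda)}\|r(0)-\tilde r(0)\|\le\|r(S)-\tilde r(S)\|\le\frac{8e^{-d_S(\lambda)}}{\|r(0)-r_S\|\,\|\tilde r(0)-r_S\|}.$$
*If $\liminf_{S\to\infty}d_S(\lambda)/S>0$, then $r_S$ converges, so all solutions but one converge to each other exponentially.*

In the latter case we call $\lambda$ *aligning*. If instead $\liminf d_S(\lambda)<\infty$, no two distinct solutions converge to each other.

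**Problem 1.** Given only the mean-square curvature of the path, determine how large the set of $\lambda$ with slow or no alignment can be.

## III. Alignment Analysis

The size of a set of offsets is measured as follows.

**Definition 1.** Let $E\subset(0,\infty)$ be bounded. A nonnegative superharmonic function $V$ on $\mathbb H$ is *admissible* for $E$ if $V(x)\ge x$ for all $x\in E$. Set
$$\operatorname{cap}(E):=\inf_{V\text{ admissible}}\ \limsup_{x\to+\infty}2xV(x).$$

This is a normalization of half-plane capacity, and it is monotone in $E$. For example, $\operatorname{Re}(z-\sqrt{z^2-b^2})$ is admissible for $(0,b]$. Together with Lemma 1 in Appendix A, this gives $\operatorname{cap}((0,b])=b^2$.

### A. Paths of finite length

**Theorem 1.** *For any path, $S>0$ and $\rho\in[0,1)$, the set $E=\{\lambda>0:d_S(\lambda)\le\rho\lambda S\}$ is bounded, and*
$$\int_E2\lambda\,d\lambda\ \le\ \operatorname{cap}(E)\ \le\ \frac{K_S}{1-\rho}. \tag{6}$$
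*If $K_S>0$, then for all $0<a<b$,*
$$|E\cap[a,b]|\le4e\,b\,\exp\Big(-\frac{4(1-\rho)a^2}{K_S}\Big). \tag{7}$$

By (7), failure is exponentially rare among offsets that are short compared with $K_S^{-1/2}$. The next result shows that the capacity is exactly the mean-square curvature needed to defeat a prescribed set of offsets.

**Theorem 2.** *Let $E\subset(0,\infty)$ be compact.*

1. *Every path with $d_S(\lambda)/S\to0$ uniformly on $E$ has $\liminf K_S\ge\operatorname{cap}(E)$.*
2. *For every $\eta>0$ there is a bounded smooth planar path, with bounded curvature, such that*
$$\limsup_{S\to\infty}K_S\le\operatorname{cap}(E)+\eta,\qquad \sup_{S>0,\ \lambda\in E}d_S(\lambda)<\infty.$$

**Remark 1.** The factor $1-\rho$ in (6) is also optimal. For $0\le\rho'<\rho$, follow the path of item 2 for a length $(1-\rho')S$, and then go straight for a length $\rho'S$. For large $S$, this gives $d_S(\lambda)\le\rho\lambda S$ on $E$ and $K_S\le(1-\rho')(\operatorname{cap}(E)+2\eta)$.

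### B. Paths of infinite length

The failing set of Theorem 1 depends on $S$. A small set that keeps moving can visit every offset infinitely often. The next theorem determines how much curvature this takes.

**Theorem 3.** *Let $\Gamma:=\limsup_{S\to\infty}K_S\log\log S$.*

1. *If $\Gamma<\infty$, then almost every $\lambda>\sqrt\Gamma/2$ is aligning, with*
$$\liminf_{S\to\infty}\frac{d_S(\lambda)}S\ge\lambda-\frac{\Gamma}{4\lambda}.$$
2. *For each prescribed $\Gamma\in(0,\infty)$ there is a planar path on which $\liminf_{S\to\infty}d_S(\lambda)=0$ for every $\lambda\in(0,\sqrt\Gamma/2]$.*
3. *There is a planar path with $K_S\to0$ on which $\liminf_{S\to\infty}d_S(\lambda)=0$ for every $\lambda>0$.*

In particular, $K_S=o(1/\log\log S)$ makes almost every offset succeed, whereas $K_S\to0$ does not guarantee that even one does.

**Remark 2.** Item 2 shows that the constant 4 in the exponent of (7) cannot be increased, since a larger constant would improve item 1.

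**Remark 3.** Theorem 3 concerns unbounded paths. Indeed, if $\|c_d\|\le b$, integrating $T\cdot c_d'$ by parts gives $S\le2b+bS\sqrt{K_S}$, so $K_S$ cannot tend to zero.

## IV. Cooperative Path Following on Closed Paths

Let $c_d$ be $L$-periodic, and set $K:=K_L$. By Gelfand's formula, $\chi(\lambda):=\lim d_S(\lambda)/S$ exists and equals $2/L$ times the logarithm of the spectral radius of $M(L,\lambda)$.

### A. Choice of the offset

**Corollary 1.** *For $\rho\in[0,1)$, the set $E=\{\lambda>0:\chi(\lambda)\le\rho\lambda\}$ satisfies $\int_E2\lambda\,d\lambda\le K/(1-\rho)$, and satisfies (7) with $K$ in place of $K_S$. In particular, the values of $1/\epsilon_1^2$ for which $\lambda$ is not aligning have measure at most $K$.*

On a circle of curvature $b$, equation (9) below gives $\chi(\lambda)=\operatorname{Re}\sqrt{\lambda^2-b^2}$. The last bound is then an equality, so the circle is a worst closed path for its mean-square curvature. For convex planar paths, that bound also follows from [5] and Gage's inequality [14]. Corollary 1 needs neither convexity nor planarity.

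As an illustration, take any closed path with root-mean-square curvature $0.1\ \mathrm m^{-1}$, and offsets between $1$ m and $5$ m. Within the interval $[0.2,1]\ \mathrm m^{-1}$, the non-aligning values of $\lambda$ have total length at most $4e^{-15}<1.3\times10^{-6}\ \mathrm m^{-1}$. This holds however tight the individual turns are.

### B. Asymptotic regulation

The coordinated output regulation problem of [1] only asks that $y\to0$. On a closed path, this suffices to determine the heading up to two possibilities.

**Proposition 2.** *Let $c_d$ be $L$-periodic and $\chi(\lambda)>0$. Let $r_+$ and $r_-$ be the $L$-periodic solutions of (2) given by the expanding and contracting eigenvectors of $M(L,\lambda)$. If a vehicle has bounded inputs, $y\to0$ and $\dot\gamma\to v_d>0$, then either $r(t)-r_+(\gamma(t))\to0$ or $r(t)-r_-(\gamma(t))\to0$.*

Hence, for an aligning offset, any controller with bounded inputs that solves the CPF problem on translates of a closed path, with $v_d>0$, leaves at most two groups of asymptotically parallel vehicles. The second group cannot be excluded, since a vehicle may follow $r_-$ exactly.

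## V. Conclusions

Zero path-following and coordination errors do not by themselves put the vehicles of [1] in formation. The mean-square curvature of the path bounds the set of failing offsets, through a capacity inequality that is optimal for every compact set. On infinite paths, the critical scale is $1/\log\log S$. The results concern the headings of a kinematic model, and make no claim about roll. Vehicles with sideslip are left for future work.

## Appendix A: Proof of Theorem 1

We build an admissible function from $d_S$ and estimate it at infinity.

**Admissible function.** The matrix $M(S,z)$ is entire in $z$ and has determinant one, so $d_S$ is continuous and subharmonic. By (4), $d_S(z)\le S\operatorname{Re}z$ on $\mathbb H$. Therefore
$$V(z):=\frac{\operatorname{Re}z-d_S(z)/S}{1-\rho}$$
is nonnegative and superharmonic on $\mathbb H$. Moreover, $E=\{x>0:V(x)\ge x\}$, and this set is closed in $(0,\infty)$.

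**Behavior at infinity.** Let $B=SK_S$. Solve (2) with $\lambda=x$ and $r(0)=T(0)$, and put $q=T\cdot r$. Since $T'\perp T$,
$$q'\ge x(1-q^2)-\kappa\sqrt{1-q^2}\ge\frac x2(1-q^2)-\frac{\kappa^2}{2x}.$$
Integrating, and using $q\le1=q(0)$, we obtain
$$1-q\le\frac B{2x}\ \text{ on }[0,S],\qquad \int_0^S(1-q^2)\,ds\le\frac B{x^2}.$$
For $x>B/4$, (5) now gives
$$S-\frac{d_S(x)}x\le\int_0^S\frac{1-q^2}{1+q}\,ds\le\frac{B}{x^2\,(2-B/(2x))}.$$
Thus $\limsup2xV(x)\le K_S/(1-\rho)$. It follows that $E$ is bounded and that the second inequality in (6) holds. Lemma 1 gives the first inequality, and applying it to $E\cap[a,b]$ gives (7). ∎

### A. Lemmas

We use the extended maximum principle [15, Thm. 3.6.9] in the following form. A subharmonic function on a subdomain of $\mathbb H$ is nonpositive if it is bounded above and has nonpositive upper limits at all but finitely many boundary points.

Let $E$ be bounded and closed in $(0,\infty)$. Let $W$ be harmonic and bounded above on $\mathbb H\setminus E$, with $\limsup_{z\to\zeta}W(z)\le\operatorname{Re}\zeta$ at all but finitely many $\zeta\in E\cup i\mathbb R$. Every admissible $V$ is nonnegative and lower semicontinuous, so the principle gives $W\le V$. Hence
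$$\limsup_{x\to\infty}2xW(x)\le\operatorname{cap}(E). \tag{8}$$

**Lemma 1.** *For such a set $E$, $\operatorname{cap}(E)\ge\int_E2t\,dt$. If also $E\subset[a,b]$, with $a>0$ and $m:=|E|>0$, then $\operatorname{cap}(E)\ge4a^2/\log(4eb/m)$.*

*Proof.* On $\mathbb H\setminus E$, define
$$F(z)=z\exp\int_E\frac{t\,dt}{t^2-z^2}.$$
For $\operatorname{Im}z>0$, the integrand has positive imaginary part, whose integral over $(0,\infty)$ is $\pi/2-\arg z$. Hence $\operatorname{Re}F\ge0$ there, and by symmetry and continuity on all of $\mathbb H\setminus E$. So $W=\operatorname{Re}(z-F)\le\operatorname{Re}z$. At infinity,
$$z-F(z)=z^{-1}\int_Et\,dt+O(|z|^{-3}).$$
The first claim follows from (8).

For the second claim, take
$$W(z)=\frac{a}{m\log(4eb/m)}\int_E\log\Big|\frac{z+t}{z-t}\Big|\,dt.$$
This function is continuous, is harmonic on $\mathbb H\setminus E$, and vanishes on $i\mathbb R$ and at infinity. For $x\in E$, the integral is at most
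$$m\log(2b)-\int_{-m/2}^{m/2}\log|t|\,dt=m\log(4eb/m),$$
so $W(x)\le a\le x$. As $x\to\infty$, the integral is asymptotic to $(2/x)\int_Et\,dt\ge2am/x$. Apply (8). ∎

## Appendix B: Proof of Theorem 2

For item 1, fix $\rho\in(0,1)$. Since $\min E>0$, the set $E$ lies in the set of Theorem 1 for all large $S$. Hence $\liminf K_S\ge(1-\rho)\operatorname{cap}(E)$. Let $\rho\to0$.

For item 2, we construct a finite-gap path and then estimate its curvature.

**Planar paths.** Write $T=(\cos\varphi,\sin\varphi,0)$. From now on, $\kappa=\varphi'$ is the signed curvature. With $U=e^{-\varphi J/2}$ we have $\sigma(T)=UZU^\top$. So $\Phi=U(s)^\top MU(0)$ has the same norm as $M$, and
$$\Phi'=A\Phi,\qquad A=\tfrac12(zZ+\kappa J),\qquad \Phi(0)=I. \tag{9}$$

**Choice of the path.** Take a nearly optimal admissible function $V_0$ for $E$, and a small $\delta>0$. By lower semicontinuity, $(1+\delta)V_0(x)>x$ on a neighborhood of $E$. Therefore
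$$(1+\delta)V_0+\operatorname{Re}\big(z-\sqrt{z^2-\delta^2}\big)$$
is admissible for a set
$$\tilde E=(0,\nu_1]\cup[\nu_2,\nu_3]\cup\dots\cup[\nu_{N-1},\nu_N],\qquad 0<\nu_1<\dots<\nu_N,$$
with $N$ odd, whose interior contains $E$. We can thus arrange that $\operatorname{cap}(\tilde E)\le\operatorname{cap}(E)+\eta$.

Take $\kappa$, $X$ and $P$ from Lemma 2 below. Since $P<0$ in the interior of $\tilde E$, the bound (10) shows that $d_S$ is uniformly bounded on $E$.

**Boundedness of the path.** As $N$ is odd, $X(s,0)=\pm|P(0)|^{1/2}J$. Hence (10) gives $d_s(\lambda)\le C\lambda$ for small $\lambda>0$, uniformly in $s$. For fixed $s$, (3) gives $d_s(\lambda)/\lambda\to\|c_d(s)-c_d(0)\|$ as $\lambda\to0$. So the path is bounded.

**A harmonic growth rate.** On $\mathcal D=\mathbb H\setminus\tilde E$ there is a holomorphic branch $\sqrt P\sim z^N$. Since $X^2=PI$, the matrix
$$\Pi(s,z)=\tfrac12\big(I+X(s,z)/\sqrt{P(z)}\big)$$
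is a rank-one projection. A solution $\psi\neq0$ of $\psi'=A\psi$ that starts in the range of $\Pi$ stays in it. For such a solution, set
$$h_S(z)=\frac2S\log\frac{\|\psi(S)\|}{\|\psi(0)\|},\qquad\text{so that}\quad |h_S(z)|\le\operatorname{Re}z.$$

Fix $z_0\in\mathcal D$. The coefficients of $X$ are bounded, so on some disc about $z_0$ we have $\|\Pi(s,z)-\Pi(s,z_0)\|\le1/2$ for all $s$. Let $u_s$ be a unit vector in the range of $\Pi(s,z_0)$. Choose $\psi(0)=\Pi(0,z)u_0$, whose norm lies in $[1/2,3/2]$. The distance from $\psi(S)$ to the line $\mathbb Cu_S$ is at most $\|\psi(S)\|/2$, so
$$\tfrac12\|\psi(S)\|\le|u_S^*\psi(S)|\le\|\psi(S)\|.$$
The function $u_S^*\psi(S)$ is therefore holomorphic and zero-free on the disc. Hence $h_S$ differs there from a harmonic function by $O(1/S)$.

By normality and a diagonal argument, there is a sequence $S\to\infty$ along which $K_S\to K:=\limsup K_S$ and $h_S$ converges to a harmonic function $h$ on $\mathcal D$.

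**Boundary values.** Let $x$ be an interior point of $\tilde E$. By (10), $\Phi(s,x)$ and its inverse are bounded. Gronwall's inequality gives
$$\|\Phi(S,z)^{\pm1}\|\le C_xe^{C_x|z-x|S}.$$
Hence $h(z)\to0$ as $z\to x$.

For large $|z|$, the range of $\Pi$ is spanned by a vector $(1,-\kappa/(2z))^\top+O(|z|^{-2})$, uniformly in $s$. By (9),
$$(\log\|\psi\|^2)'=\operatorname{Re}z\,\frac{|\psi_1|^2-|\psi_2|^2}{\|\psi\|^2}=\operatorname{Re}z\,\Big(1-\frac{\kappa^2}{2|z|^2}+O(|z|^{-3})\Big).$$
So $W=\operatorname{Re}z-h$ is bounded, and $2xW(x)\to K$. It tends to $\operatorname{Re}\zeta$ at each $\zeta\in\tilde E\cup i\mathbb R$ other than the $\nu_j$. By (8), $K\le\operatorname{cap}(\tilde E)\le\operatorname{cap}(E)+\eta$. ∎

### A. Lemmas

The following is the classical stationary Lax construction.

**Lemma 2.** *Let $0<\nu_1<\dots<\nu_N$ and $P(z)=\prod_j(z^2-\nu_j^2)$. There are a smooth function $\kappa$ and a polynomial $X(s,z)=\sum_{j=0}^NX_j(s)z^{N-j}$ such that*
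$$X_0=Z,\qquad X_1=\kappa J,\qquad X'=[A,X],\qquad \det X=-P.$$
*The $X_j$ are real. They are symmetric and traceless for even $j$, and multiples of $J$ for odd $j$. They are bounded in terms of $N$ and an upper bound for $\nu_N$. For real $\lambda$ with $P(\lambda)<0$,*
$$\|\Phi(s,\lambda)\|^2\le\frac{\|X(0,\lambda)\|\,\|X(s,\lambda)\|}{|P(\lambda)|}. \tag{10}$$

*Proof.* With $A=(zX_0+X_1)/2$ and $X_{N+1}=0$, the Lax equation is the autonomous system
$$X_j'=\tfrac12\big([X_0,X_{j+1}]+[X_1,X_j]\big).$$
It preserves $X_0$, the stated structure, and $\det X$. Start from $X(0,z)=\alpha Z+\beta J$, where $\alpha\pm\beta=\prod_j(z\pm\nu_j)$. Then $\det X=-P$.

For real $t$, the matrix $i^{-N}X(s,it)$ is Hermitian and traceless, so $\|X(s,it)\|^2=|P(it)|$. Interpolation at $N+1$ values of $t$ bounds the coefficients and gives global existence.

The Lax equation gives $\Phi X(0)=X(s)\Phi$. Hence $Q=JX$ satisfies $\Phi^\top Q(s)\Phi=Q(0)$. If $P(\lambda)<0$, the real symmetric matrix $Q(s,\lambda)$ has positive determinant, so it is definite. Its smallest singular value is $|P(\lambda)|/\|X(s,\lambda)\|$, and (10) follows. ∎

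## Appendix C: Proof of Theorem 3

**Item 1.** Fix rationals $0<a<b$, $\rho\in(0,1)$ and $q\in(1,1+\rho)$ with $4(1-\rho)a^2>\Gamma$. At $S=q^k$, the bound (7) is $O(k^{-\alpha})$ for some $\alpha>1$. (If $K_S=0$, the failing set is empty.) By the Borel–Cantelli lemma, almost every $\lambda\in[a,b]$ satisfies $d_{q^k}(\lambda)>\rho\lambda q^k$ for all large $k$. Since $d_S$ is $\lambda$-Lipschitz in $S$,
$$\liminf_{S\to\infty}\frac{d_S(\lambda)}S\ge\frac{\lambda(\rho-q+1)}q.$$
Discard the countably many null sets. Then let $q\downarrow1$, $\rho\uparrow1-\Gamma/(4a^2)$ and $a\uparrow\lambda$.

For items 2 and 3, we build the path in stages. Stage $k$ undoes all earlier contraction for a short interval $I_k$ of values of $\lambda$.

**Choice of the intervals.** Replacing $\kappa(s)$ by $\ell\kappa(\ell s)$ replaces $\Phi(s,\lambda)$ by $\Phi(\ell s,\lambda/\ell)$. We call this *scaling by $\ell$*. It reduces item 2 to the case $\Gamma=4$.

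Set $\Lambda_k=1$ for item 2, and $\Lambda_k=(\log k)^{1/4}$ for item 3. Fix an integer $k_0\ge e^{30}$. For $k\ge k_0$, choose $\ell_k\in[1/k,\Lambda_k]$ so that the intervals
$$I_k=\ell_k\,[1-1/k,\ 1+1/k]$$
cover each point of $(0,1]$, respectively $(0,\infty)$, infinitely often.

To do so, sweep $[1/m,1]$, respectively $[1/m,m]$, downward by $\ell_{k+1}=\ell_k(1-1/k)$, for $m=2,3,\dots$ in turn. Each sweep ends because $\sum1/k=\infty$. Between sweeps, keep $\ell_k=1$ until $[1/k,\Lambda_k]$ contains the next interval.

**Construction.** We specify the path by concatenating curvature functions. The *reversal* of a curvature $\kappa$ on $[0,L]$ is $-\kappa(L-s)$. Since $A^\top=(zZ-\kappa J)/2$, reversal transposes the transition matrix of (9).

Let $\mathcal P_{k_0-1}$ be a straight segment of length $k_0$. Given $\mathcal P_{k-1}$, of length $S_{k-1}\ge k$, obtain $\mathcal P_k$ by appending, in order:

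1. a piece of length $kS_{k-1}$ of the curve of Lemma 3 scaled by $\ell_k$;
2. the turn of Lemma 4 with $n=\lceil3\Lambda_kS_{k-1}\rceil$, scaled by $\ell_k$;
3. the reversal of everything that precedes this turn.

Each $\mathcal P_k$ extends $\mathcal P_{k-1}$, so these pieces define a path. Also $kS_{k-1}\le S_k\le Ck^2S_{k-1}$, and therefore
$$\log\log S_k\le(1+o(1))\log k. \tag{11}$$

**Loss of contraction.** Let $\lambda\in I_k$. Let $\Psi$ be the transition matrix from $0$ to the start of the new turn, and $G$ that of the turn. Lemma 3 gives $\|\Psi\|^2\le Ck^2e^{2\Lambda_kS_{k-1}}$. By Lemma 4 and the identity $\Psi^\top J\Psi=J$,
$$\Phi(S_k,\lambda)=\Psi^\top G\Psi=\pm J+O\big(k^2e^{-\Lambda_kS_{k-1}}\big)=\pm J+O(k^2e^{-k}).$$
Thus $\sup_{\lambda\in I_k}d_{S_k}(\lambda)\to0$. This proves the assertions about $d_S$.

**Mean-square curvature.** Put $B(S)=SK_S$ and $\beta_k=\Lambda_k^2\mu_k$, with $\mu_k$ from Lemma 3. The new turn contributes at most $32\Lambda_k^2S_{k-1}$ to $B$. Both the turn and the reversal of $\mathcal P_{k-1}$ occur after length $kS_{k-1}$. Hence, for $S\in[S_{k-1},S_k]$,
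$$\begin{aligned}B(S)\le{}&B(S_{k-1})+\beta_k(S-S_{k-1})+24\Lambda_k\\&+\mathbf 1_{\{S\ge kS_{k-1}\}}\big(32\Lambda_k^2S_{k-1}+B(S_{k-1})\big).\end{aligned} \tag{12}$$
At $S=S_k$, this gives
$$K_{S_k}\le\beta_k+\frac{2K_{S_{k-1}}+56\Lambda_k^2}k.$$
So $K_{S_k}$ is bounded, and then $K_{S_k}\le(1+o(1))\beta_k$.

Insert this in (12), using $\beta_{k-1}/\beta_k\to1$. The last two terms of (12) are $O(\Lambda_k^2S/k)$. Uniformly for $S\in[S_{k-1},S_k]$, we obtain
$$K_S\le(4+o(1))\frac{\Lambda_k^2}{\log k}.$$
For item 3, this tends to zero. For item 2, it gives $\Gamma\le4$ by (11), and item 1 rules out $\Gamma<4$. ∎

### A. Lemmas

The first building block is an Euler elastica.

**Lemma 3.** *For each $k\ge4$ there is a smooth curvature $\kappa$ such that $\|\Phi(s,\lambda)\|^2\le Ck^2$ for all $s\ge0$ and $|\lambda-1|\le1/k$, where $C$ is an absolute constant. On every interval $I$,*
$$\int_I\kappa^2\,ds\le\mu_k|I|+12,\qquad \mu_k:=\frac{4+8/k}{\log(k/2)}.$$

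*Proof.* Apply Lemma 2 with $\nu_1=1-2/k$ and $\nu_2=1+2/k$. For $|\lambda-1|\le1/k$ we have $P(\lambda)\le-1/k^2$, so (10) gives the first claim.

Write $X_2=\alpha Z+\beta Y$. The Lax equation gives $\kappa'=\beta$ and $\beta'=-\kappa\alpha$. The determinant identity gives $2\alpha=\kappa^2-\nu_1^2-\nu_2^2$ and $\alpha^2+\beta^2=\nu_1^2\nu_2^2$. With $m=4/k$, it follows that
$$4\kappa'^2=(4-\kappa^2)(\kappa^2-m^2),\qquad \kappa(0)=2.$$
Since $\kappa''\ne0$ at $\kappa=m$ and at $\kappa=2$, the curvature oscillates periodically between these values. Its period is
$$4\int_m^2\frac{d\kappa}{\sqrt{(4-\kappa^2)(\kappa^2-m^2)}}\ge2\int_m^2\frac{d\kappa}\kappa=2\log(k/2).$$
By the substitution $\kappa^2=4\cos^2t+m^2\sin^2t$, the integral of $\kappa^2$ over one period is
$$4\int_0^{\pi/2}\sqrt{4\cos^2t+m^2\sin^2t}\,dt\le8+4m\le12.$$
Covering $I$ by whole periods gives the second claim. ∎

The second building block is a smooth turn that acts almost exactly like an instantaneous reversal of direction. It is a truncated soliton of order $n$, built by Darboux transformations.

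**Lemma 4.** *Let $\delta=e^{-30}$. For each integer $n\ge1$ there is a smooth curvature on an interval of length $40n$, with $\int\kappa^2\,ds\le8n$, whose transition matrix $G$ satisfies*
$$\min_\pm\|G(\lambda)\mp J\|\le e^{-n}\qquad\text{for real }\lambda\text{ with }|\lambda-1|\le\delta.$$

*Proof.* Put $\kappa_0=0$, and define on $\mathbb R$
$$\theta_j'=-\kappa_{j-1}-\sin\theta_j,\qquad \theta_j(0)=\pi/2,\qquad \kappa_j=\kappa_{j-1}+2\sin\theta_j.$$
By induction and uniqueness, $\theta_j(-s)=\pi-\theta_j(s)$ and $\kappa_j$ is even. Also $\kappa_j^2-\kappa_{j-1}^2=4(\cos\theta_j)'$, so $\int\kappa_n^2\le8n$. We use $\kappa_n$ on $[-\tau,\tau]$, with $\tau=20n$.

*Formula for $G$.* Let $H_j=\cos\theta_j\,Z+\sin\theta_j\,Y$ and $A_j=(zZ+\kappa_jJ)/2$. The relations $[Z,H_j]=2\sin\theta_j\,J$, $H_jJ=-JH_j$ and $H_j'=-\theta_j'JH_j$ give
$$(zI-H_j)'=A_j(zI-H_j)-(zI-H_j)A_{j-1}.$$
Since $H_j(0)=Y$, the transition matrix $\Phi$ of $A_n$ from $0$ to $\tau$ satisfies
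$$\Phi\,(zI-Y)^n=D\,e^{z\tau Z/2},\qquad D=(zI-H_n(\tau))\cdots(zI-H_1(\tau)). \tag{13}$$
As $\kappa_n$ is even and $ZA_n^\top Z=A_n$, the transition from $-\tau$ to $0$ is $Z\Phi^\top Z$. Hence
$$GZ=\Phi Z\Phi^\top=(z^2-1)^{-n}D\operatorname{diag}(e^{z\tau},-e^{-z\tau})D^\top.$$
For a row $(f_1,f_2)$ of $D$, the corresponding diagonal entry of $GZ$ is the entire function
$$g=\frac{f_1^2e^{z\tau}-f_2^2e^{-z\tau}}{(z^2-1)^n}.$$

*Interpolation conditions.* Apply (13) to the vectors $(1,\pm1)^\top$. It shows that $f_1+f_2e^{-z\tau}$ vanishes to order at least $n$ at $z=1$, and that $f_2-f_1e^{z\tau}$ does so at $z=-1$. Moreover, $|f_1|,|f_2|\le3^n$ for $|z|\le2$.

Let $\mathcal T_\pm$ denote the Taylor polynomial of degree $n-1$ at $\pm1$. Cauchy's estimates give
$$|\mathcal T_+f|\le2\max_{|z-1|=0.1}|f|\quad\text{on }|z-1|\le0.05,$$
$$|\mathcal T_-f|\le21^n\max_{|z+1|=0.1}|f|\quad\text{on }|z-1|\le0.1.$$

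*Second row.* Here $\deg f_1<n$, so $f_1=-\mathcal T_+(f_2e^{-z\tau})$. On $|z-1|=0.05$ we obtain $|f_1|\le2\cdot3^ne^{-18n}$, and
$$|g|\le20^n9^n\big(4e^{-15n}+e^{-19n}\big)\le5e^{-9n}.$$

*First row.* Here $\deg f_2<n$, so $f_2=\mathcal T_-(f_1e^{z\tau})$. Thus $|f_2|\le63^ne^{-18n}$ on $|z-1|\le0.1$. Since $f_1$ is monic of degree $n$,
$$|f_1-(z-1)^n|=|\mathcal T_+(f_2e^{-z\tau})|\le2\cdot63^ne^{-36n}\le2\delta^n$$
on $|z-1|\le0.05$. On $|z-1|=\delta$, it follows that
$$|g|\le\delta^{-n}\big(9\delta^{2n}e^{21n}+63^{2n}e^{-55n}\big)\le10e^{-9n}.$$

*Conclusion.* By the maximum modulus principle, $|G_{11}|,|G_{22}|\le10e^{-9n}$ on $|z-1|\le\delta$. The symmetry of $GZ$ gives $G_{21}=-G_{12}$, and $\det G=1$ then gives $|G_{12}^2-1|\le100e^{-18n}$. For real $z$ the matrix $G$ is real. Its distance from $\{J,-J\}$ is therefore at most $10e^{-9n}+100e^{-18n}\le e^{-n}$. ∎

## Appendix D: Remaining Proofs

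### A. Proof of Proposition 1

The headings associated with $\psi$ and $\tilde\psi$ satisfy
$$\|r-\tilde r\|=\frac{2|\det(\psi,\tilde\psi)|}{\|\psi\|\,\|\tilde\psi\|},$$
and $M=M(S,\lambda)$ preserves the determinant. This gives the lower bound.

Let $u_S$ be a unit vector with $\|Mu_S\|=e^{-d_S/2}$, and let $r_S$ be its heading. For a unit vector $\psi$ with heading $r(0)$,
$$\tfrac12\|r(0)-r_S\|=|\det(Mu_S,M\psi)|\le e^{-d_S/2}\|M\psi\|.$$
This gives the upper bound.

Finally, take $\psi=u_{\tilde S}$ with $S\le\tilde S\le S+1$. Then $\|M\psi\|\le e^{\lambda-d_S/2}$, so $\|r_{\tilde S}-r_S\|\le2e^{\lambda-d_S}$. Hence $r_S$ converges when $d_S$ grows linearly. ∎

### B. Proof of Corollary 1

Let $\rho<\rho'<1$. Each $\lambda\in E$ satisfies $d_{nL}(\lambda)\le\rho'\lambda nL$ for all large $n$, and $K_{nL}=K$. Apply Theorem 1 and Fatou's lemma, and let $\rho'\downarrow\rho$. ∎

### C. Proof of Proposition 2

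For large $k$, define $t_k$ by $\gamma(t_k)=kL$. The durations $t_{k+1}-t_k$ are bounded, and so is $\dot c$. On $[t_k,t_{k+1}]$, the flow of (1) is induced by
$$\dot N=\tfrac\lambda2\sigma(\dot c)N,\qquad N(t_k)=I,$$
and $N$ is bounded uniformly in $k$.

Put $\xi=c-c_d(\gamma)$, so that $\|\xi\|=\|y\|\to0$. The matrix $\tilde N=(I-\tfrac\lambda2\sigma(\xi))N$ satisfies
$$\dot{\tilde N}=\tfrac\lambda2\dot\gamma\,\sigma(T(\gamma))\tilde N+O(\|\xi\|).$$
By Gronwall's inequality, $N(t)=M(\gamma(t)-kL,\lambda)+o(1)$, uniformly on $[t_k,t_{k+1}]$.

Write a vector representing $r(t_k)$ in an eigenbasis of $M(L,\lambda)$. Let $\zeta_k\in\mathbb C\cup\{\infty\}$ be the ratio of its contracting coordinate to its expanding one. Then $\zeta_{k+1}=q\zeta_k+o(1)$ for a fixed $q$ with $|q|<1$, uniformly for $\zeta_k$ in bounded sets.

If $\zeta_k$ does not tend to infinity, it visits some disc centered at zero infinitely often. For large $k$ that disc is invariant, and so $\zeta_k\to0$. The limits $0$ and $\infty$ correspond to $r_+$ and $r_-$. The uniform estimate on $N$ extends the convergence to all times. ∎
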